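# Tight Welfare Bounds for the VCG Mechanism with Regret-Minimizing Knightian Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unrestricted combinatorial auctions with $m$ goods and $n\ge2$ *Knightian* players, each knowing his own value for every bundle only within an interval of length $\delta$. Chiesa, Micali and Zhu proved that the VCG mechanism loses at most $2\min\{n,m\}\delta$ in social welfare when such players choose pure regret-minimizing strategies. They also announced a bound of roughly $n^2\delta$ for mixed ones.

We prove that the worst-case loss of the VCG is

(a) exactly $\min\{n,2m\}\delta$ in pure regret-minimizing strategies, for $m\ge2$, and

(b) $(1+o(1))\,n\delta\ln\min\{n,m\}$ in expectation in independently randomized mixed regret-minimizing strategies, as $\min\{n,m\}\to\infty$.

When $n\le m$, bound (a) is half of the earlier one, and no deterministic mechanism guarantees a smaller loss in pure strategies.

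# 1 Introduction

Chiesa, Micali and Zhu showed that, with Knightian players using undominated strategies, the Vickrey mechanism performs well in multi-unit auctions [CMZ15], while the VCG may lose $(2^m-3)\delta$ in combinatorial ones [CMZ14a]. In [CMZ14b] (see also [CMZ14c]) they proved that pure regret-minimizing strategies reduce this loss to at most $2\min\{n,m\}\delta$. For mixed regret-minimizing strategies, they announced a loss of roughly $n^2\delta$ in general, and $n\log n\cdot\delta$ for set-monotone valuations.

In this report, we improve these regret-minimization bounds and prove matching lower bounds. For pure strategies we find the exact worst-case loss. For independently randomized mixed strategies we show that the worst-case expected loss is $\Theta\big(n\log(1+\min\{n,m\})\big)\delta$, with no monotonicity assumption, and we find its leading constant as $\min\{n,m\}$ grows.

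# 2 Model

We adopt the model of [CMZ14b], with $n\ge2$ players and $m\ge1$ distinct goods. An *allocation* is a partition $A=(A_0,A_1,\dots,A_n)$ of $[m]$, in which player $i$ receives $A_i$ and the goods in $A_0$ are unsold. A *valuation* is any function $\theta_i:2^{[m]}\to\mathbb R_{\ge0}$ with $\theta_i(\varnothing)=0$. If $i$ receives $A_i$ and pays $P_i$, his utility $U_i$ is $\theta_i(A_i)-P_i$.

A valuation $f$ is *set-monotone* if $f(T)\le f(S)$ whenever $T\subseteq S$. It is *unit-demand* if $f(S)=\max_{g\in S}f(\{g\})$ for all $S\ne\varnothing$. Its *monotone closure* is
$$\bar f(S)\stackrel{\rm def}{=}\max_{T\subseteq S}f(T).$$
A bundle $S$ is *essential* for $f$ if $f(S)>f(T)$ for all $T\subsetneq S$. The empty bundle is always essential, and an essential bundle of a unit-demand valuation has at most one good.

## 2.1 Knightian Valuation Uncertainty

Player $i$ knows only that his true valuation belongs to a nonempty set $K_i$ of valuations, his *candidate set*. He knows nothing about his opponents. We write $K=K_1\times\dots\times K_n$, and fix $\delta>0$.

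**Definition 2.1.** *A candidate set $K_i$ is $\delta$-approximate if $|\theta_i(S)-\theta_i'(S)|\le\delta$ for all $\theta_i,\theta_i'\in K_i$ and all $S\subseteq[m]$. The product $K$ is $\delta$-approximate if all its factors are.*

## 2.2 Social Welfare, Mechanisms, and Regret

**Social welfare.** For a valuation profile $\theta$, let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. We write $\mathrm{MSW}(\theta_{-i}\mid T)$ for the largest welfare that the opponents of $i$ can obtain from the goods in $T$.

**The VCG mechanism.** Each player $i$ reports a valuation $v_i$. The mechanism selects an allocation $A$ maximizing $\mathrm{SW}(v,A)$, and charges $i$ the price $\mathrm{MSW}(v_{-i}\mid[m])-\sum_{j\ne i}v_j(A_j)$.

As in [CMZ14b], ties are resolved in favor of smaller bundles, so that $A_i$ is essential for $v_i$. Our results hold for every deterministic, measurable tie-breaking rule with this property. We define
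$$\mathrm{Loss}(\theta,v)\stackrel{\rm def}{=}\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,\mathsf{VCG}(v)).$$

**Knightian regret-minimizing strategies.** The *regret* of a pure or mixed strategy $\sigma_i$ is
$$R_i(K_i,\sigma_i)\stackrel{\rm def}{=}\sup_{\theta_i\in K_i}\sup_{v_{-i}}\Big(\max_{v_i'}U_i\big(\theta_i,\mathsf{VCG}(v_i',v_{-i})\big)-\mathbb E_{v_i\sim\sigma_i}U_i\big(\theta_i,\mathsf{VCG}(v_i,v_{-i})\big)\Big).$$
The set $\mathsf{RM}^{\sf pure}_i(K_i)$ consists of the minimizers of regret among pure strategies, and $\mathsf{RM}^{\sf mix}_i(K_i)$ of the minimizers among mixed strategies. Their products over all players are $\mathsf{RM}^{\sf pure}(K)$ and $\mathsf{RM}^{\sf mix}(K)$. In a profile of mixed strategies, the players randomize independently.

# 3 Results

Throughout, we let
$$h\stackrel{\rm def}{=}\min\{n,m\},\qquad k\stackrel{\rm def}{=}\min\{n,2m\},\qquad H_j\stackrel{\rm def}{=}1+\tfrac12+\dots+\tfrac1j .$$

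In pure regret-minimizing strategies, the worst-case loss of the VCG is $k\delta$ when $m\ge2$, and $\delta$ when $m=1$:

**Theorem 1.** *Let $n\ge2$ and $m\ge1$.*

*(a) For all $\delta$-approximate $K$, all $\theta\in K$, and all $v\in\mathsf{RM}^{\sf pure}(K)$,*
$$\mathrm{SW}(\theta,\mathsf{VCG}(v))\ \ge\ \mathrm{MSW}(\theta)-\min\{n,2m\}\,\delta .$$

*(b) If $m\ge2$, the coefficient $\min\{n,2m\}$ cannot be lowered, even for unit-demand valuations. If $m=1$, the best coefficient is $1$.*

*(c) There is a $\delta$-approximate $K$ such that every allocation $A$ satisfies $\mathrm{SW}(\theta,A)\le\mathrm{MSW}(\theta)-h\delta$ for some $\theta\in K$. Hence no deterministic mechanism guarantees a loss below $h\delta$ in pure strategies.*

In mixed regret-minimizing strategies, the worst-case expected loss is $(1+o(1))\,n\delta\ln h$ as $h\to\infty$:

**Theorem 2.** *Let $n\ge2$ and $m\ge1$. For all $\delta$-approximate $K$, all $\theta\in K$, and all $\sigma\in\mathsf{RM}^{\sf mix}(K)$,*
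$$\mathbb E_{v\sim\sigma}\,\mathrm{Loss}(\theta,v)\ \le\ (1+H_{k-1})\,n\delta\ \le\ (\ln h+3)\,n\delta .$$
*Moreover, for every $\varepsilon\in(0,1)$, the loss is at most $(\ln k+12/\varepsilon)\,n\delta$ with probability at least $1-\varepsilon$.*

**Theorem 3.** *For all $n\ge2$ and $m\ge1$, there are a $\delta$-approximate $K$, a profile $\theta\in K$, and a profile $\sigma\in\mathsf{RM}^{\sf mix}(K)$ with expected loss at least $n\delta/13$. If $h\ge3$, they can be chosen so that*
$$\mathbb E_{v\sim\sigma}\,\mathrm{Loss}(\theta,v)\ \ge\ (\ln h-\ln\ln h-C)\,n\delta ,$$
*where $C$ is an absolute constant. All valuations and reports involved are set-monotone.*

**Discussion.** A player can harm social welfare by overbidding on the bundle he receives, or by underbidding on the bundle he ought to receive. The proof in [CMZ14b] bounds each error by $\delta$. We show that the two errors *together* are at most $\delta$. By Theorem 1c, the resulting guarantee is optimal among deterministic mechanisms whenever $n\le m$.

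For a mixed strategy, the corresponding combined error exceeds $t$ with probability at most $\delta/t$. This alone does not bound the expected loss, because the error may have infinite mean. We therefore show that the largest of the $n$ errors can be replaced by its owner's regret in the auction actually played. The remaining errors produce the harmonic sum in Theorem 2.

Theorem 3 shows that randomization does hurt. With a single good, the worst-case loss rises from $\delta$ to $\Theta(n\delta)$. With $m=n$, it rises from $n\delta$ to about $n\delta\ln n$. The logarithm comes from adding up equal-revenue random variables, as in the analysis of bundling by Hart and Nisan [HN12]. The main work is to place such a variable, with scale almost $\delta$, inside a strategy that minimizes regret *exactly*.

The bounds of Theorems 1a and 2 use only that each player's regret is at most $\delta$. They therefore also cover players whose strategies are both regret-minimizing and undominated. We do not claim that the strategies of Theorem 3 are undominated.

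## 3.1 Proof of Theorem 1

We start from the standard description of the VCG by prices. A *menu* is a set-monotone function $p:2^{[m]}\to\mathbb R_{\ge0}$ with $p(\varnothing)=0$. The reports $v_{-i}$ present player $i$ with the menu
$$p(S)=\mathrm{MSW}(v_{-i}\mid[m])-\mathrm{MSW}(v_{-i}\mid[m]\setminus S).\tag{3.1}$$
He receives an essential bundle $A_i$ maximizing $v_i-p$, and pays $p(A_i)$.

Conversely, *every* menu $p$ arises in this way. It suffices that one opponent report the set-monotone valuation $T\mapsto p([m])-p([m]\setminus T)$, and that the others report zero.

Since reporting $\theta_i$ is a best response for a player with valuation $\theta_i$, his *realized regret* is
$$\rho_i\stackrel{\rm def}{=}\max_S\big(\theta_i(S)-p(S)\big)-\big(\theta_i(A_i)-p(A_i)\big)\ \ge 0.\tag{3.2}$$
Thus $R_i(K_i,\sigma_i)$ is the supremum of $\mathbb E_{v_i\sim\sigma_i}\rho_i$ over $\theta_i\in K_i$ and $v_{-i}$.

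Because $A_i$ maximizes $v_i-p$, we have
$$\rho_i\le\max_S\,(v_i-\theta_i)(S)-\min_S\,(v_i-\theta_i)(S).\tag{3.3}$$
Consider the report that gives each bundle the midpoint of its range of candidate values. By (3.3), its regret is at most $\delta$; this is Claim 3.1 of [CMZ14b]. Hence *every regret-minimizing strategy, pure or mixed, has regret at most $\delta$*. When $m=1$, the same argument gives $\delta/2$, since $(v_i-\theta_i)(\varnothing)=0$.

We need three claims. The first splits the loss among the players. Given $\theta$, fix an allocation $B$ with $\mathrm{SW}(\theta,B)=\mathrm{MSW}(\theta)$. Let $A$ be the allocation of $\mathsf{VCG}(v)$, and define
$$D_j\stackrel{\rm def}{=}\big(v_j(A_j)-\theta_j(A_j)\big)+\big(\theta_j(B_j)-\bar v_j(B_j)\big),\qquad I\stackrel{\rm def}{=}\{j\in[n]:A_j\cup B_j\neq\varnothing\}.$$
Each allocation serves at most $m$ players, so $|I|\le k$. If $I$ is empty, the loss is zero.

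**Claim 3.1.** *For all $\theta$, all $v$, and every $i\in I$,*
$$\mathrm{Loss}(\theta,v)\le\rho_i+\sum_{j\in I\setminus\{i\}}D_j .$$

*Proof.* Let $p$ be the menu of player $i$. From the goods outside $B_i$, his opponents can obtain reported welfare at least $\sum_{j\ne i}\bar v_j(B_j)$. From the goods outside $A_i$, the most they can obtain is $\sum_{j\ne i}v_j(A_j)$. Taking $S=B_i$ in (3.2) and using (3.1), we get
$$\rho_i\ \ge\ \theta_i(B_i)-\theta_i(A_i)+\sum_{j\ne i}\big(\bar v_j(B_j)-v_j(A_j)\big)\ =\ \mathrm{Loss}(\theta,v)-\sum_{j\ne i}D_j .$$
Finally, $D_j=0$ for $j\notin I$. $\square$

The second claim tests a player against a menu that almost coincides with his own report.

**Claim 3.2.** *If $\theta_j\in K_j$, then $D_j\le R_j(K_j,v_j)$.*

*Proof.* For a small $\eta>0$, we define a menu $p$ as follows.

- If $A_j=\varnothing$, let $p(S)=\bar v_j(S)+\eta$ for all $S\ne\varnothing$.
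- If $A_j\ne\varnothing$, let $p(A_j)=v_j(A_j)-\eta$, and $p(S)=\bar v_j(S)$ for all other $S$. This function is set-monotone for small $\eta$, because $A_j$ is essential for $v_j$.

In both cases $A_j$ is the only maximizer of $v_j-p$, so player $j$ receives $A_j$ when he faces $p$. In both cases we also have $p(A_j)-p(B_j)\ge v_j(A_j)-\bar v_j(B_j)-\eta$. Therefore
$$R_j(K_j,v_j)\ \ge\ \theta_j(B_j)-p(B_j)-\theta_j(A_j)+p(A_j)\ \ge\ D_j-\eta .$$
Now let $\eta\to0$. $\square$

The third claim will certify that our examples minimize regret. For $c\ge0$ and $2\le d\le m$, let $K^{c,d}$ be the set of unit-demand valuations that give each good in $[d]$ a value in $[c,c+\delta]$, and each other good the value $0$. This set is $\delta$-approximate.

**Claim 3.3.** *For the candidate set $K^{c,d}$, every pure strategy has regret at least $\delta$, and every mixed strategy has regret at least $(1-1/d)\delta$.*

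*Proof.* Fix opponents' reports that price each singleton $\{g\}\subseteq[d]$ at $c$, and every other nonempty bundle at $c+\delta$. For $g\in[d]$, consider the candidate that values $g$ at $c+\delta$ and the other goods of $[d]$ at $c$. Its utility is $\delta$ from $\{g\}$, and at most $0$ from any other bundle.

The regret is thus at least $\delta\,(1-\Pr[A_i=\{g\}])$ for every $g\in[d]$. Some $g\in[d]$ has $\Pr[A_i=\{g\}]\le1/d$. For a pure strategy, some $g\in[d]$ has $\Pr[A_i=\{g\}]=0$. $\square$

We can now prove the three parts of Theorem 1.

*Part (a).* Every player has regret at most $\delta$. So $\rho_i\le\delta$ for all $i$, and $D_j\le\delta$ for all $j$ by Claim 3.2. Claim 3.1 gives $\mathrm{Loss}(\theta,v)\le|I|\delta\le k\delta$.

*Part (c).* Let each $K_i$ consist of all valuations with values in $[0,\delta]$. Given $A$, let $\theta_i(A_i)=0$, and let $\theta_i(S)=\delta$ for every nonempty $S\ne A_i$. Then $\mathrm{SW}(\theta,A)=0$.

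The pairs $(i,g)$ with $A_i=\{g\}$ form a matching between players and goods. Extend it to a matching of size $h$, and then cyclically permute a side of size $\max\{n,m\}\ge2$. The resulting matching avoids all the original pairs, so $\mathrm{MSW}(\theta)\ge h\delta$. The statement about mechanisms follows because the players' strategies depend on $K$ and not on $\theta$.

*Part (b).* Suppose first that $m=1$. Regret-minimizing strategies then have regret at most $\delta/2$, and $k=2$, so the proof of (a) bounds the loss by $\delta$. For the candidate sets of (c), the price $\delta/2$ forces regret at least $\delta/2$ on every pure strategy. The midpoint reports therefore minimize regret, and by (c) they lose $\delta$ for some $\theta\in K$.

Suppose now that $m\ge2$, so that $h\ge2$, and fix $\eta\in(0,\delta)$. We use the following unit-demand reports, which give value $0$ to the goods outside $[h]$.

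- Each player $i\le h$ has candidate set $K^{0,h}$, and reports $\delta$ for every good in $[h]$.
- Each player $i>h$ has candidate set $K^{\delta-\eta,h}$, and reports $\delta-\eta$ for every good in $[h]$.

For every candidate $\theta_i$, the function $v_i-\theta_i$ takes values in $[0,\delta]$ in the first case, and in $[-\delta,0]$ in the second. By (3.3) and Claim 3.3, all these reports minimize regret among pure strategies.

The VCG gives one good $g_i\in[h]$ to each player $i\le h$, and nothing to the others. Let each $i\le h$ truly value $g_i$ at $0$ and the other goods of $[h]$ at $\delta$. Let each $i>h$ truly value every good of $[h]$ at $2\delta-\eta$. The realized welfare is then $0$.

Shifting the goods cyclically among the first $h$ players yields welfare $h\delta$. Passing $k-h=\min\{n-h,h\}$ of these goods to distinct players $i>h$ adds $(k-h)(\delta-\eta)$. The loss is thus at least $k\delta-(k-h)\eta$, and $\eta$ is arbitrarily small. $\blacksquare$

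## 3.2 Proof of Theorem 2

Fix $\theta\in K$ and an optimal allocation $B$ for $\theta$, and draw $v\sim\sigma$. The quantities $D_j$ depend on all reports through $A$. We replace them by
$$X_j\stackrel{\rm def}{=}\max_S\big(\bar v_j(S)-\bar\theta_j(S)\big)-\big(\bar v_j(B_j)-\bar\theta_j(B_j)\big)\ \ge0 .$$
Since $B$ is fixed, $X_j$ depends only on $v_j$. Hence $X_1,\dots,X_n$ are independent. We denote their sorted values by $X_{(1)}\ge\dots\ge X_{(n)}$.

**Claim 3.4.** *For every player $j$ and every $t>0$, $\Pr[X_j>t]\le\delta/t$.*

*Proof.* Define
$$f(S)\stackrel{\rm def}{=}\begin{cases}\min\{\bar\theta_j(S)+t,\ \bar\theta_j(B_j)\}&\text{if }S\subseteq B_j,\\ \bar\theta_j(S)+t&\text{otherwise.}\end{cases}$$
We check that $f(T)\le f(S)$ whenever $T\subseteq S$. If $S\subseteq B_j$, both values are given by the first line, which is monotone. Otherwise, $f(T)\le\bar\theta_j(T)+t\le f(S)$. Hence $p=f-f(\varnothing)$ is a menu. The constant $f(\varnothing)$ affects neither the maximizers of $v_j-p$ nor the realized regret, so we compute with $f$.

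Let $S^*$ be the bundle that $j$ receives when he faces this menu, and suppose that $X_j>t$. Then some $S$ satisfies
$$\bar v_j(S)-f(S)\ \ge\ \bar v_j(S)-\bar\theta_j(S)-t\ >\ \bar v_j(B_j)-\bar\theta_j(B_j).$$
Since $f$ is monotone, $v_j-f$ and $\bar v_j-f$ have the same maximum. Therefore
$$v_j(S^*)-f(S^*)>\bar v_j(B_j)-\bar\theta_j(B_j).$$
This rules out having both $S^*\subseteq B_j$ and $f(S^*)=\bar\theta_j(B_j)$. So $f(S^*)=\bar\theta_j(S^*)+t$, and hence $\theta_j(S^*)-f(S^*)\le-t$.

On the other hand, the maximum of $\theta_j-f$ equals that of $\bar\theta_j-f$, which is at least $\bar\theta_j(B_j)-f(B_j)=0$. The realized regret against this menu is thus at least $t$ whenever $X_j>t$, and it is never negative. As the menu does not depend on $v_j$, we conclude that $t\Pr[X_j>t]\le R_j(K_j,\sigma_j)\le\delta$. $\square$

The next claim discards the largest error, and also accounts for non-monotone valuations. Here $\rho_j$ is the realized regret in the actual auction $\mathsf{VCG}(v)$.

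**Claim 3.5.** *For every $v$,*
$$\mathrm{Loss}(\theta,v)\le\sum_{j=1}^n\rho_j+\sum_{j=2}^kX_{(j)} .$$

*Proof.* No subset of $A_j$ costs player $j$ more than $A_j$ does. So (3.2) gives $\bar\theta_j(A_j)-\theta_j(A_j)\le\rho_j$, and therefore
$$D_j\le\big(\bar v_j(A_j)-\bar\theta_j(A_j)\big)+\rho_j+\big(\bar\theta_j(B_j)-\bar v_j(B_j)\big)\le X_j+\rho_j .$$
We may assume that $I\ne\varnothing$. Apply Claim 3.1 to a player $i\in I$ with the largest $X_i$. Since $|I|\le k$, the sum of $X_j$ over $I\setminus\{i\}$ is at most $X_{(2)}+\dots+X_{(k)}$. $\square$

We now bound the expected loss. The report $v_j$ is independent of $v_{-j}$, so conditioning on $v_{-j}$ gives $\mathbb E\rho_j\le\delta$.

By Claim 3.4, $X_j$ is stochastically dominated by $\delta/\xi_j$, where $\xi_1,\dots,\xi_n$ are independent and uniform on $(0,1)$. By independence, $X_{(j)}$ is dominated by $\delta$ divided by the $j$-th smallest of the $\xi$'s. For $j\ge2$, this yields
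$$\mathbb E X_{(j)}\le\delta\int_0^1\frac1u\cdot\frac{n!}{(j-1)!\,(n-j)!}\,u^{j-1}(1-u)^{n-j}\,du=\frac{n\delta}{j-1}.$$
Claim 3.5 then gives $\mathbb E\,\mathrm{Loss}(\theta,v)\le(1+H_{k-1})n\delta$. Since $k\le2h$, we have $1+H_{k-1}\le2+\ln(2h)\le\ln h+3$.

For the bound in probability we use a standard truncation. Let $Z_1,\dots,Z_N\ge0$ be independent, with $\Pr[Z_j>t]\le\alpha/t$ for all $t>0$. For $0<a<b$, let $Q=\sum_j(\min\{Z_j,b\}-a)^+$. Then
$$\mathbb EQ=\sum_j\int_a^b\Pr[Z_j>t]\,dt\le N\alpha\ln\frac ba,\qquad \operatorname{Var}Q\le\sum_j\int_0^b2t\Pr[Z_j>t]\,dt\le2N\alpha b.\tag{3.4}$$

Let $\gamma=4/\varepsilon$, and apply (3.4) to $X_1,\dots,X_n$ with $a=n\delta/k$ and $b=\gamma n\delta$. Markov's inequality, the union bound, and Chebyshev's inequality respectively give
$$\Pr\Big[\sum_j\rho_j>\gamma n\delta\Big]\le\frac1\gamma,\qquad\Pr[X_{(1)}>b]\le\frac1\gamma,\qquad\Pr\big[Q>(\ln(\gamma k)+\gamma)n\delta\big]\le\frac2\gamma .$$
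With probability at least $1-\varepsilon$, none of these three events occurs. In that case Claim 3.5 gives
$$\mathrm{Loss}(\theta,v)\le\gamma n\delta+ka+Q\le(\ln k+2\gamma+1+\ln\gamma)\,n\delta\le(\ln k+3\gamma)\,n\delta .\qquad\blacksquare$$

## 3.3 Proof of Theorem 3

A random variable $Z$ is *equal-revenue with scale $\alpha$* if $\Pr[Z>t]=\min\{1,\alpha/t\}$ for all $t>0$. We call $\alpha>0$ *attainable* if there are a $\delta$-approximate $K_i$ and a strategy $\sigma_i\in\mathsf{RM}_i^{\sf mix}(K_i)$ such that

- all candidates and reports are unit-demand, and the zero valuation is a candidate; and
- $\sigma_i$ reports at least $Z$ for every single good, where $Z$ is equal-revenue with scale $\alpha$.

We first attain a constant fraction of $\delta$, and then almost all of it.

**Claim 3.6.** *For every $m\ge1$, the scale $\delta/4$ is attainable.*

*Proof.* Let $K_i$ consist of the valuations that give all nonempty bundles a common value $y\in[0,\delta]$. Suppose that all nonempty bundles cost $\delta/2$, and that a strategy obtains one with probability $\beta$. Its expected realized regret is $\beta\delta/2$ for $y=0$, and $(1-\beta)\delta/2$ for $y=\delta$. So every strategy has regret at least $\delta/4$.

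Let $\sigma_i$ report $Z$ for all nonempty bundles, where $Z$ is equal-revenue with scale $\delta/4$. Fix a menu, and let $q$ be the lowest price of a single good. Almost surely, the player buys a good at price $q$ if $Z>q$, and buys nothing otherwise.

If $y\le q$, his expected realized regret is $(q-y)\Pr[Z>q]\le\delta/4$. If $y>q$, it is $(y-q)\Pr[Z\le q]$. This is zero for $q\le\delta/4$, and otherwise it is at most
$$(\delta-q)\Big(1-\frac{\delta}{4q}\Big)=\frac\delta4-\frac{(2q-\delta)^2}{4q}\le\frac\delta4 .$$
Hence $\sigma_i$ minimizes regret. $\square$

The second strategy chooses among goods by the logit rule [McF74]. We generate this rule from a uniform point of the simplex, a device also used for rounding (see [BNS13]).

**Claim 3.7.** *For $m\ge8$, a scale $\alpha=\big(1-O(\sqrt{(\ln m)/m})\big)\delta$ is attainable.*

*Proof.* Let $K_i=K^{0,m}$, and set
$$\tau=\frac\delta m,\qquad r=\delta-\tau,\qquad\mu=\tau(1+\ln m+H_{m-1}),\qquad\lambda=\sqrt{\mu/r},\qquad\alpha=r(1-\lambda)^2 .$$
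For $m\ge8$ we have $\lambda^2\le(2+2\ln m)/(m-1)<1$. So $\alpha$ is positive and has the stated form.

Draw an equal-revenue $Z$ with scale $\alpha$. Independently, draw $W$ uniformly from the simplex $\{w\in\mathbb R^m_{>0}:\sum_gw_g=1\}$. The strategy $\sigma_i$ reports the unit-demand valuation with
$$v_i(\{g\})=Z+\tau+\tau\ln(1/W_g).$$
By Claim 3.3, every mixed strategy has regret at least $r$. It therefore suffices to prove that $\sigma_i$ has regret at most $r$.

*Step 1: the player's choice.* Fix a menu. The player receives at most one good, so only the prices $p_g=p(\{g\})$ matter. Define
$$q=-\tau\ln\sum_ge^{-p_g/\tau},\qquad\pi_g=e^{(q-p_g)/\tau}.$$
Then $\pi$ is a probability vector, $p_g=q-\tau\ln\pi_g\ge q$, and
$$v_i(\{g\})-p_g=Z+\tau-q+\tau\ln(\pi_g/W_g).$$
Let $J$ be the almost surely unique good minimizing $W_g/\pi_g$, and let $Y=\tau\ln(\pi_J/W_J)\ge0$. Almost surely, the player buys $J$ if $Z+\tau+Y>q$, and buys nothing otherwise. Let $\beta$ be the probability that he buys.

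We can generate $W$ by normalizing independent standard exponential variables $E_1,\dots,E_m$. Then $J$ minimizes $E_g/\pi_g$, so $\Pr[J=g]=\pi_g$.

For $s\in[0,1)$, the event $\min_gW_g/\pi_g>s$ says that $W=s\pi+(1-s)W'$ for some $W'$ in the simplex. This event has probability $(1-s)^{m-1}$. Conditioned on it, $W'$ is uniform, and $J$ also minimizes $W'_g/\pi_g$. It follows that $J$ is independent of $Y$, and that
$$\Pr[Y\le y]=(1-e^{-y/\tau})^{m-1}\qquad(y\ge0).$$
This is the law of the maximum of $m-1$ independent exponential variables of mean $\tau$, so $\mathbb EY=\tau H_{m-1}$.

Now fix a candidate, with values $y_g\in[0,\delta]$ for the single goods. By the independence just proved, the player's expected utility is $\beta u$, where $u=\sum_g\pi_g(y_g-p_g)$. His best possible utility is $u^*=\max\{0,\max_g(y_g-p_g)\}$. We must show that $u^*-\beta u\le r$.

Let $t=q+\tau\ln m$. Since the entropy of $\pi$ is at most $\ln m$,
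$$0\le\sum_g\pi_gp_g=q+\tau\sum_g\pi_g\ln\frac1{\pi_g}\le t.\tag{3.5}$$

*Step 2: the case $u^*>0$.* Let $u^*=y_j-p_j$. By (3.5) and the inequality $\ln x\le x-1$,
$$u^*-u\ \le\ \delta(1-\pi_j)+t-p_j\ =\ \delta(1-\pi_j)+\tau\ln(m\pi_j)\ \le\ \delta(1-\pi_j)+\tau(m\pi_j-1)\ =\ r .$$
If $\beta=1$, we are done. If $\beta<1$, then $q>\tau$, and so $u^*\le\delta-q<r$. Thus
$$u^*-\beta u=(1-\beta)u^*+\beta(u^*-u)\le r .$$

*Step 3: the case $u^*=0$.* By (3.5) we have $-\beta u\le\beta t$, so we may assume that $t>0$. Let $V=\tau(1+\ln m)+Y$, which is nonnegative and has mean $\mu=r\lambda^2$. The player buys when $Z+V>t$. By the union bound and Markov's inequality,
$$\beta t\ \le\ t\Pr[Z>(1-\lambda)t]+t\Pr[V>\lambda t]\ \le\ \frac\alpha{1-\lambda}+\frac\mu\lambda\ =\ r(1-\lambda)+r\lambda\ =\ r .\qquad\square$$

We now build the auctions of Theorem 3. Let $\alpha$ be attainable, and let $N=n-1$. Players $1,\dots,N$ have the corresponding candidate set and strategy, with independent variables $Z_1,\dots,Z_N$. Their true valuations are zero.

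Player $n$ knows his valuation exactly: he values $[m]$ at some $x>0$, and every other bundle at $0$. He reports truthfully, which has zero regret.

The maximum social welfare is $x$. If at most $m$ of the variables $Z_j$ have a sum greater than $x$, then giving one good to each of their owners has reported welfare greater than $x$. In that event, player $n$ does not receive $[m]$, and the loss is $x$.

For the first bound, take $\alpha=\delta/4$ and $x=N\alpha$. Some $Z_j$ exceeds $x$ with probability $1-(1-1/N)^N\ge1-1/e$. The expected loss is therefore at least
$$(1-1/e)(n-1)\delta/4\ \ge\ n\delta/13 .$$

For the second bound, we may assume that $h$ exceeds any given absolute constant, by increasing $C$. Take $\alpha$ from Claim 3.7, and set
$$\ell=h-1\le\min\{N,m\},\qquad a=\frac{2N\alpha}{\ell},\qquad b=\frac{N\alpha}{\ln h},\qquad x=N\alpha\Big(\ln\frac{\ell}{2\ln h}-1\Big).$$
For large $h$, we have $\alpha\le a<b$ and $x>0$.

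The number of indices $j$ with $Z_j>a$ is binomial with mean $\ell/2$. By Chebyshev's inequality, it exceeds $\ell$ with probability at most $2/\ell$.

Let $Q$ be as in (3.4). Since $a\ge\alpha$, the bound on the mean in (3.4) is an equality, so $\mathbb EQ=x+N\alpha$. Also, $\operatorname{Var}Q\le2(N\alpha)^2/\ln h$. Chebyshev's inequality gives $\Pr[Q\le x]\le2/\ln h$.

Outside these two events, at most $m$ of the variables $Z_j$ exceed $a$, and their sum is at least $Q>x$. Finally, $n,m\ge h$ implies $N\alpha\ge\big(1-O(\sqrt{(\ln h)/h})\big)n\delta$. Therefore
$$\mathbb E\,\mathrm{Loss}(\theta,v)\ \ge\ x\Big(1-\frac2\ell-\frac2{\ln h}\Big)\ \ge\ \big(\ln h-\ln\ln h-O(1)\big)\,n\delta .\qquad\blacksquare$$

# References

[BNS13] Niv Buchbinder, Joseph Naor, and Roy Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proceedings of the 45th ACM Symposium on Theory of Computing*, 2013.

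[CMZ14a] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian analysis of the VCG mechanism in unrestricted combinatorial auctions. arXiv:1403.6410, 2014.

[CMZ14b] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian robustness from regret minimization. arXiv:1403.6409, 2014.

[CMZ14c] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian self uncertainty in the VCG mechanism for unrestricted combinatorial auctions. In *Proceedings of the 15th ACM Conference on Economics and Computation*, 2014.

[CMZ15] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian analysis of the Vickrey mechanism. *Econometrica*, 83(5):1727–1754, 2015.

[HN12] Sergiu Hart and Noam Nisan. Approximate revenue maximization with multiple items. arXiv:1204.1846, 2012.

[McF74] Daniel McFadden. Conditional logit analysis of qualitative choice behavior. In P. Zarembka, editor, *Frontiers in Econometrics*. Academic Press, 1974.
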